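# ADMISSIBILITY OF LEAST SQUARES IN REGRESSION THROUGH THE ORIGIN WITH AN UNKNOWN PREDICTOR DENSITY AND THREE OR MORE OBSERVATIONS PER PREDICTOR

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Suppose that a regression through the origin, with normal errors and $p\ge3$ random predictors, is fitted to $n\ge p+2$ independent observations, and that an estimator of the coefficient vector is judged by its excess prediction error. For normal predictors, least squares has been known to be inadmissible since 1960. We prove that for $n\ge 3p$ it is admissible when the density of the predictors is unknown. It is enough to allow gross errors, of arbitrarily small probability and unrestricted size, in normal predictors with unknown covariance matrix.

In this gross error model a condition on $n/p$ is necessary. For $n<2p$ and sufficiently rare gross errors, an explicit estimator has smaller mean squared error than least squares for every linear function of the coefficients. The same is true for all log-concave predictor densities when $n>64(n-p+1)$. Partial extensions to a model with an intercept are given.

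*AMS Subject Classifications.* Primary 62C15; Secondary 62J05, 62J07.

*Key words and phrases:* Least squares, random predictors, admissibility, Stein effect, gross errors, mean squared error matrix, generalized Bayes.

## 1. Introduction.

We ask whether least squares can be improved when the predictors are random and their distribution is unknown. For $p\ge3$ normal predictors, Stein (1960) proved that the least squares estimator $\hat\beta_0$ is inadmissible under prediction loss. Baranchik (1973), Lin and Bodo (1973) and Takada (1979) studied improvements of the form

$$\hat\beta=\phi(R^2)\,\hat\beta_0, \tag{1.1}$$

where $R$ is the sample multiple correlation.

Lin and Bodo argue conditionally on the observed predictors. In passing from their (4.5) to their (4.6), they replace the population covariance matrix in the loss by the sample matrix. This step is not justified, and conditional domination can fail (Huber and Leeb, 2013). The rest of their argument makes no use of the distribution of the predictors. It therefore raises the question whether some estimator, of the form (1.1) or not, dominates $\hat\beta_0$ for every predictor density.

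For regression through the origin with normal errors, $p\ge3$ and $n\ge p+2$, we obtain the following results.

(a) If $n\ge3p$, no such estimator exists, so $\hat\beta_0$ is admissible however large $p$ is. This is already true for normal predictors with unknown covariance matrix that are subject to arbitrarily rare gross errors (Theorem 5.1).

(b) If $n<2p$ and the gross errors are rare enough, $\hat\beta_0$ is inadmissible in the gross error model. An estimator (1.1) then improves every linear function of $\beta$ simultaneously. Such an estimator also exists for the class of all log-concave densities if $n>64(n-p+1)$ (Theorem 4.3).

(c) Within the class (1.1), the bound $n<2p$ in (b) is exact. At no sample size does a member of (1.1) dominate $\hat\beta_0$ for all predictor densities (Theorem 4.4).

Mourtada (2022) proved that $\hat\beta_0$ is minimax for every nondegenerate predictor distribution. Recent comparisons of shrinkage rules for random predictors, such as Lecoiu, Mukherjee and Sur (2026) and Kim et al. (2026), concern limiting risks or risks up to constant factors, within spectral classes. These results do not decide exact admissibility.

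Two familiar methods of proving admissibility do not give (a). The first uses finitely supported distributions, as in Meeden, Ghosh and Vardeman (1985). Such distributions have no density, and they leave $\hat\beta_0$ undefined with positive probability. The second applies to a fixed design, where each linear function of $\hat\beta_0$ is admissible, so that no estimator improves on $\hat\beta_0$ for all quadratic losses; compare Brown (1975). With a random design a single coefficient can be inadmissible, as Brown (1990) discovered. We show in Section 7 that this happens in the normal case for every $n\ge p+2$ when $p\ge6$. Our proof instead lets the linear function being estimated depend on the parameter.

The model is described in Section 2. Section 3 converts domination under gross errors into a matrix inequality. Results (b) and (c) are proved in Section 4, and the main result (a) in Section 5. The intercept is treated in Section 6, and Section 7 records what remains open.

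## 2. Formulation of the Problem.

Let $x_1,\dots,x_n$ be independent $p$-vectors with distribution $P$, and let

$$y_i=\beta'x_i+\sigma\xi_i,\qquad i=1,\dots,n, \tag{2.1}$$

where the $\xi_i$ are independent $N(0,1)$ variables, independent of the $x_i$. Throughout, $p\ge3$ and $m=n-p\ge2$. Write $X$ for the matrix with rows $x_i'$, and put

$$A=X'X,\qquad \hat\beta_0=A^{-1}X'y,\qquad R^2=\hat\beta_0'A\hat\beta_0/y'y,\qquad Q=\beta'A\beta. \tag{2.2}$$

An estimator is any measurable function of $(X,y)$ with values in $\mathbb R^p$, possibly randomized. With $\Sigma_P=Ex_1x_1'$, Stein's loss is

$$L(\hat\beta;\beta,\sigma,P)=(\hat\beta-\beta)'\Sigma_P(\hat\beta-\beta)/\sigma^2. \tag{2.3}$$

The risk equals $\operatorname{tr}\Sigma_PM(\hat\beta)$, where

$$M(\hat\beta)=E(\hat\beta-\beta)(\hat\beta-\beta)'/\sigma^2,\qquad M(\hat\beta_0)=EA^{-1}. \tag{2.4}$$

We write $B\preceq C$ if $C-B$ is nonnegative definite, and $B\prec C$ if it is positive definite. In the proofs we take $\sigma=1$.

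Three classes of predictor distributions will be used.

* $\mathcal D$ consists of all $P$ with a Lebesgue density for which $\Sigma_P$ and $EA^{-1}$ are finite.
* $\mathcal G_\varepsilon$, for $0<\varepsilon<1$, is the gross error class. It consists of the laws of $x^0+o$, where $x^0\sim N(0,\Sigma)$ for some $\Sigma\succ0$, and $o$ is independent of $x^0$ with $E|o|^2<\infty$ and $\Pr(o\ne0)\le\varepsilon$.
* $\mathcal L$ consists of all $P$ with a log-concave density.

Suppose that $X=X^0+O$, where $X^0$ has independent $N(0,\Sigma)$ rows and $O$ is independent of $X^0$. Then

$$E(A^{-1}\mid O)\preceq\Sigma^{-1}/(m-1). \tag{2.5}$$

Indeed, after a linear change of coordinates it suffices to take $\Sigma=I$ and check the $(1,1)$ entry. Given $O$ and the other columns of $X$, the reciprocal of $(A^{-1})_{11}$ is a noncentral $\chi^2_{m+1}$ variable, which gives the bound. Hence $\mathcal G_\varepsilon\subset\mathcal D$.

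Also $\mathcal L\subset\mathcal D$. A log-concave density is bounded by $C_1e^{-C_2|x|}$, while $\operatorname{tr}A^{-1}$ is homogeneous of degree $-2$ in $X$ and, by the normal case, integrable over the unit sphere of $\mathbb R^{np}$.

## 3. Contaminations Changing Only the Loss.

A very rare and very large predictor value is seldom in the sample, but it can dominate $\Sigma_P$. For $z\in\mathbb R^p$ and $0<\eta<1$, let $P_{z,\eta}$ be the law of $x+o$, where $x\sim P$ and, independently, $o$ is $N(0,zz'/\eta)$ with probability $\eta$ and zero otherwise. If $P=N(0,\Sigma)$ and $\eta\le\varepsilon$, then $P_{z,\eta}$ is a mixture of two centered normal laws and belongs to $\mathcal G_\varepsilon$.

**LEMMA 3.1.** *Let the density of $P$ be at most $C$ times an $N(0,\Sigma)$ density. Then every $P_{z,\eta}$ belongs to $\mathcal D$. Fix $\beta$, and suppose that the risk of $\hat\beta$ is at most that of $\hat\beta_0$ under $P_{z,\eta}$ for all $z$ and all $\eta\le\varepsilon$. Then $M(\hat\beta)\preceq M(\hat\beta_0)$ under $P$.*

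**PROOF.** The second moment matrix of $P_{z,\eta}$ is $\Sigma_P+zz'$. The sample is uncontaminated with probability $(1-\eta)^n$. Given any values of the contaminations, (2.5) bounds the expectation of $A^{-1}$ by $C^n\Sigma^{-1}/(m-1)$. This proves the first assertion. With $M$ computed under $P$, it also gives

$$(1-\eta)^n\operatorname{tr}(\Sigma_P+zz')M(\hat\beta)\le\operatorname{tr}(\Sigma_P+zz')\Big[M(\hat\beta_0)+\frac{n\eta\,C^n}{m-1}\Sigma^{-1}\Big].$$

Let $\eta\to0$. Then replace $z$ by $tz$, divide by $t^2$, and let $t\to\infty$. ∎

Conversely, the matrix inequality implies the risk inequality for every quadratic loss.

## 4. A Class of Estimators Improving Every Linear Function of $\beta$.

The first lemma is a form of the standard moment identities for Stein rules; see Judge and Bock (1978, Appendix B). We quote it without proof.

**LEMMA 4.1.** *Let $B_j$ have the beta distribution with parameters $\frac12p+1+j$ and $\frac12m$, and put $a_j=E\phi(B_j)$ and $b_j=E\phi^2(B_j)$. Given $X$, let $J$ be Poisson with mean $Q/2$. Whenever the moments exist, the estimator (1.1) satisfies*

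$$E(\hat\beta\mid X)=E(a_J\mid X)\,\beta,\qquad E(\hat\beta\hat\beta'\mid X)=E(b_J\mid X)A^{-1}+E(b_{J+1}\mid X)\,\beta\beta'.$$

*Consequently,*

$$M(\hat\beta)-M(\hat\beta_0)=E\big[(b_J-1)A^{-1}+(b_{J+1}-2a_J+1)\beta\beta'\big]. \tag{4.1}$$

We shall also use the Poisson identity $E[Qf(J)\mid X]=E[2Jf(J-1)\mid X]$.

The Cauchy–Schwarz inequality gives $QA^{-1}\succeq\beta\beta'$ for every design. A random design may satisfy, on average, the stronger inequality

$$E\big[e^{-\lambda Q}QA^{-1}\big]\succeq\Lambda\,E\big[e^{-\lambda Q}\big]\,\beta\beta'\qquad\text{for all }\beta\text{ and all }\lambda>0. \tag{4.2}$$

The critical value of $\Lambda$ will turn out to be 2.

**LEMMA 4.2.** *Inequality (4.2) holds*

i) *for $P\in\mathcal G_\varepsilon$, with $\Lambda=1+(1-\varepsilon)^n(p-1)/(m-1)$, and*

ii) *for $P\in\mathcal L$, with $\Lambda=\frac14\{n/(m+1)\}^{1/2}$.*

**PROOF.** i) First let $P=N(0,\Sigma)$. We may take $\Sigma=I$ and $\beta$ along the first axis. By symmetry, $E(A^{-1}\mid A_{11})$ is diagonal. The variable

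$$V=A_{11}(A^{-1})_{11} \tag{4.3}$$

is independent of $A_{11}$, and $1/V$ is beta with parameters $\frac12(m+1)$ and $\frac12(p-1)$. So (4.2) holds with

$$\Lambda_0=EV=\frac{n-2}{m-1}=1+\frac{p-1}{m-1}. \tag{4.4}$$

For general $P\in\mathcal G_\varepsilon$, put $\ell=Ee^{-\lambda Q}$ and $\ell_0=E(e^{-\lambda Q}\mid O=0)$. Noncentrality makes $Q$ stochastically larger, so $\ell\le\ell_0$. Use the normal case on $\{O=0\}$ and Cauchy–Schwarz elsewhere. The left side of (4.2) is then at least $[\ell+(\Lambda_0-1)\Pr(O=0)\ell_0]\beta\beta'$, which proves i).

ii) It suffices to test (4.2) on vectors $z$ with $z'\beta=1$. Put $u=X\beta$. Let $w_i\in\mathbb R^{p-1}$ consist of the inner products of $x_i$ with a basis of $z^\perp$. Let $W$ have rows $w_i'$, and let $H=W(W'W)^{-1}W'$. Then

$$1/(z'A^{-1}z)=\min_{z'\gamma=1}\gamma'A\gamma=u'(I-H)u. \tag{4.5}$$

We first show that $E(H_{12}u_1u_2)\ge0$. Put $B=\sum_{i\ge3}w_iw_i'$. Row and column operations on a bordered determinant give

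$$w_1'\operatorname{adj}(W'W)w_2=w_1'\operatorname{adj}(B)w_2.$$

Writing $|W'W|^{-1}$ as a normal integral, we obtain

$$H_{12}=\pi^{-(p-1)}\,w_1'\operatorname{adj}(B)w_2\iint\prod_{i=1}^n\exp\{-(w_i't_1)^2-(w_i't_2)^2\}\,dt_1\,dt_2.$$

Multiply by $u_1u_2$ and take the expectation over the first two observations, holding $t_1,t_2$ and the other observations fixed. Fubini's theorem applies because $|H_{12}|\le1$. The result is a positive multiple of $v'\operatorname{adj}(B)v\ge0$, where

$$v=E\big[u_1w_1\exp\{-(w_1't_1)^2-(w_1't_2)^2\}\big].$$

This proves the claim. Since $0\le1-H_{ii}\le1$ and $\sum_i(1-H_{ii})=m+1$, it follows that

$$E\,u'(I-H)u\le E\sum_i(1-H_{ii})u_i^2\le\{(m+1)\,n\,Eu_1^4\}^{1/2}. \tag{4.6}$$

The variable $u_1$ is log-concave. A symmetric log-concave variable has kurtosis at most 6 (Karlin, Proschan and Barlow, 1961). Applied to $u_1-u_2$, this shows that $u_1$ has kurtosis at most 9. Minkowski's inequality then gives

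$$(Eu_1^4)^{1/4}\le(3\operatorname{var}u_1)^{1/2}+|Eu_1|\le2(Eu_1^2)^{1/2}.$$

Thus (4.6) is at most $EQ/\Lambda$.

Multiplying the density of $P$ by $e^{-t(\beta'x)^2}$ preserves log-concavity. Hence

$$E\big[e^{-tQ}u'(I-H)u\big]\le E\big[e^{-tQ}Q\big]/\Lambda\qquad\text{for every }t>0.$$

Integration over $t>\lambda$ yields

$$E\big[e^{-\lambda Q}u'(I-H)u/Q\big]\le E\big[e^{-\lambda Q}\big]/\Lambda.$$

Jensen's inequality and (4.5) now give (4.2). ∎

The next theorem concerns the member of Lin and Bodo's family with $t(F)=cF/(1+F)$, in their notation.

**THEOREM 4.3.** *Let $P\in\mathcal D$ satisfy (4.2) with $2<\Lambda\le n$, and let*

$$\hat\beta_c=[1-c(1-R^2)]\hat\beta_0,\qquad 0<c\le2(\Lambda-2)/(m+2). \tag{4.7}$$

*Then $M(\hat\beta_c)\prec M(\hat\beta_0)$ for all $\beta$ and $\sigma$. In particular, a single estimator (4.7) has this property*

i) *for all $P\in\mathcal G_\varepsilon$, if $(1-\varepsilon)^n(p-1)>n-p-1$, which holds for small $\varepsilon$ whenever $n<2p$;*

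ii) *for all $P\in\mathcal L$, if $n>64(n-p+1)$.*

**PROOF.** Put $d_j=n+2+2j$ and $\bar c=c(m+2)$. The beta moments give

$$a_j=1-\frac{cm}{d_j},\qquad b_j=1-\frac{2cm}{d_j}+\frac{cm\bar c}{d_j(d_j+2)}.$$

Define

$$h(Q)=E\Big[\frac1{d_J(d_J+2)}\,\Big|\,X\Big]=\frac14\int_0^1t(1-t)^{n/2}e^{-tQ/2}\,dt. \tag{4.8}$$

Then

$$E(b_{J+1}-2a_J+1\mid X)\le cm(4+\bar c)\,h(Q).$$

By the Poisson identity,

$$Qh(Q)=E\Big[\frac1{d_J}-\frac n{(d_J-2)d_J}\,\Big|\,X\Big]\le E(d_J^{-1}\mid X)-nh(Q),$$

so that

$$E(1-b_J\mid X)\ge cm(2Q+2n-\bar c)\,h(Q).$$

Substitution in (4.1) gives

$$M(\hat\beta_0)-M(\hat\beta_c)\succeq cm\,E\big[h(Q)\{2QA^{-1}-(4+\bar c)\beta\beta'\}\big]+cm(2n-\bar c)\,E\big[h(Q)A^{-1}\big].$$

The first term is nonnegative definite by (4.2) and (4.8), since $4+\bar c\le2\Lambda$. The second is positive definite, since $\bar c<2n$. Statements i) and ii) follow from Lemma 4.2. ∎

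We now determine the limits of the class (1.1).

**THEOREM 4.4.** *Let $\phi$ be measurable, and suppose that the risk of (1.1) is at most that of $\hat\beta_0$ for all $\beta$ and all $P\in\mathcal P$. Then $\phi=1$ almost everywhere in each of the following cases:*

i) *$\mathcal P=\mathcal G_\varepsilon$ and $n\ge2p$;*

ii) *$\mathcal P=\mathcal D$ and $n\ge p+2$.*

**PROOF.** Suppose first that there is a predictor distribution with the following three properties:

* $A_{11}\sim\chi^2_\nu$ for some $\nu>4$;
* the variable $V$ of (4.3) is independent of $A_{11}$ and has mean $\Lambda\le2$;
* $M(\hat\beta)_{11}\le M(\hat\beta_0)_{11}$ at $\beta=(\tau^{1/2},0,\dots,0)'$ for every $\tau>0$.

We show that these force $\phi=1$. Note that $\Lambda\ge1$, because $V\ge1$.

Weighting by $1/A_{11}$ changes the law of $Q$ to that of $\tau\chi^2_{\nu-2}$. Let $E_\tau$ denote expectation under the new law, under which $J$ is negative binomial. The first coordinate of $\hat\beta$ has a finite second moment, so $E_\tau[(\Lambda+2J)b_J]<\infty$ for all $\tau$. The series below are therefore absolutely convergent power series in $\tau/(1+\tau)$, apart from a smooth factor. By (4.1) and the Poisson identity,

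$$E_\tau\big[\Lambda(b_J-1)+2J(b_J-2a_{J-1}+1)\big]\le0.$$

Put $c_j=1-a_j$, $v_j=E[1-\phi(B_j)]^2\ge c_j^2$, and $f(\tau)=E_\tau c_J$. We have $b_j=1-2c_j+v_j$ and $\tau f'(\tau)=E_\tau[J(c_J-c_{J-1})]$. The inequality becomes

$$E_\tau[(\Lambda+2J)v_J]\le2\Lambda f+4\tau f'. \tag{4.9}$$

Moreover,

$$E_\tau(\Lambda+2J)^{-1}\le E_\tau(J+1)^{-1}\le E_\tau(2/Q)=\frac2{(\nu-4)\tau}.$$

By Cauchy–Schwarz, the left side of (4.9) is at least $\frac12(\nu-4)\tau f^2$. So $F=\tau^{\Lambda/2}f$ satisfies

$$F(0+)=0,\qquad F'\ge\tfrac18(\nu-4)\,\tau^{-\Lambda/2}F^2.$$

In particular $F\ge0$. If $F(\tau_0)>0$, integration of $F'/F^2$ gives

$$\frac1{F(\tau_0)}\ge\frac{\nu-4}8\int_{\tau_0}^\infty\tau^{-\Lambda/2}\,d\tau=\infty,$$

which is impossible. Hence $f=0$. By (4.9) every $v_j$ vanishes, so $\phi=1$ almost everywhere.

In case i), the law $N(0,I)$ has the three properties, by (4.4) and Lemma 3.1.

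In case ii), take $x_i=(u_i,\,u_i^{-K}Z_i')'$, where $u_i>0$, $u_i^2\sim\chi^2_{5/n}$, and $Z_i\sim N(0,I_{p-1})$ is independent of $u_i$. Then $A_{11}=|u|^2\sim\chi^2_5$. Lemma 3.1 applies to this law conditioned on any compact set of positive probability in the half-space $\{u_i>0\}$. Letting the sets increase to the half-space gives the third property by monotone convergence.

Let $D=\operatorname{diag}(u_i^K)$, and let $G$ be an independent $n\times(m+1)$ matrix of standard normal variables. Given $u$, the orthogonal complement of the last $p-1$ columns of $X$ is distributed as the column space of $DG$. If $\Pi$ is the projection on that space, we may write $V=|u|^2/|\Pi u|^2$. This depends on $u$ only through $u/|u|$, so it is independent of $A_{11}$. It remains to make $EV\le2$.

Put $a=Du/|Du|$. Projecting $u$ on the single vector $DGG'a$ shows that

$$V\le n\operatorname{tr}(G'G)/|G'a|^2.$$

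The law of this bound does not depend on $K$, and it has a finite mean because $m+1\ge3$. As $K\to\infty$, the column space of $DG$ tends almost surely to the coordinate subspace of the $m+1$ largest $u_i$. By uniform integrability $EV\to E(1/\omega)$, where $\omega$ is the sum of the $m+1$ largest of the numbers $u_i^2/|u|^2$.

These numbers have the symmetric Dirichlet law with parameter $\gamma=5/(2n)$. Three size-biased draws without replacement leave mass $Y_1Y_2Y_3$, where the $Y_i$ are independent beta variables with parameters $(n-i)\gamma$ and $1+\gamma$ (Kingman, 1993, Section 9.6). Each $Y_i$ is stochastically smaller than a beta variable with parameters $\frac52$ and 1. Since $\omega\ge1-Y_1Y_2Y_3$,

$$E\frac1\omega\le\sum_{j\ge0}\Big(1+\frac{2j}5\Big)^{-3}\le1+\Big(\frac57\Big)^3+\int_{3/2}^\infty\Big(1+\frac{2t}5\Big)^{-3}dt<1.86.$$

Thus $EV<2$ for large $K$. ∎

## 5. Admissibility of the Least Squares Estimator of $\beta$.

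We now remove every restriction on the form of the estimator. We average its squared error in a direction $z$, using a generalized prior under which $\beta$, $\Sigma$ and $z$ are dependent. Put

$$k=p-\tfrac32,\qquad 2s=p+\frac1{2p-1}. \tag{5.1}$$

For $\beta\ne0$, a $p\times p$ matrix $\Psi\succ0$ and $\lambda>0$, define

$$\Sigma^{-1}=I+\Psi+\lambda\beta\beta',\qquad z=\Psi^{-1}\beta/(\beta'\Psi^{-1}\beta)^{1/2}. \tag{5.2}$$

For $\eta>0$, the prior is the measure

$$|\Sigma|^{n/2}\,|\Psi|^{k/2}\,(\lambda-\eta)^{s-2}\,d\beta\,d\Psi\,d\lambda,\qquad\lambda>\eta. \tag{5.3}$$

The device of adding a rank one term to $\Sigma^{-1}$ and cancelling the determinant in the likelihood is due to Kiefer and Schwartz (1965). Here it produces the factor $\exp(-\frac12\lambda\beta'A\beta)$. This is the normal prior that Lin and Bodo assigned to $\beta$ after seeing the design, although (5.3) does not involve the data.

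The passage $\eta\to0$ is the method of Blyth (1951), with an integration by parts as in Brown and Hwang (1982). The direction $z$ is chosen so that the resulting matrix weight has zero divergence in the limit, and yet decays fast enough for that method to work in any dimension.

**THEOREM 5.1.** *In the model (2.1), let $p\ge3$ and $n\ge3p$.*

i) *Suppose that $M(\hat\beta)\preceq M(\hat\beta_0)$ at $\sigma=1$, for all $\beta$ and all $P=N(0,\Sigma)$ with $0\prec\Sigma\prec I$. Then $\hat\beta=\hat\beta_0$ almost everywhere.*

ii) *Let $0<\varepsilon<1$ and $\mathcal G_\varepsilon\subset\mathcal P\subset\mathcal D$. If $P$ ranges over $\mathcal P$, then $\hat\beta_0$ is admissible under the loss (2.3), whether $\sigma$ is known or unknown.*

Three lemmas prepare the proof.

**LEMMA 5.2.** *There is a constant $C>0$ such that, for all $A\succ0$ and $\beta\ne0$,*

$$\int zz'\,|\Psi|^{k/2}e^{-\frac12\operatorname{tr}\Psi A}\,d\Psi=C\,|A|^{-(k+p+1)/2}\;\frac{kA\beta\beta'A+QA}{Q}.$$

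**PROOF.** The integral is a constant times $|A|^{-(k+p+1)/2}Ezz'$, where $\Psi$ is Wishart with $k+p+1$ degrees of freedom and scale matrix $A^{-1}$. By a linear change of coordinates we may take $A=I$ and $\beta$ a positive multiple of the first coordinate vector $e_1$. Partition $\Psi$ accordingly. Then

$$z=\psi_{11\cdot2}^{-1/2}\begin{pmatrix}1\\-\Psi_{22}^{-1}\Psi_{21}\end{pmatrix},\qquad\psi_{11\cdot2}=\psi_{11}-\Psi_{12}\Psi_{22}^{-1}\Psi_{21}.$$

We use the standard factorization of the Wishart density (Muirhead, 1982, Theorem 3.2.10), which holds for nonintegral degrees of freedom. The variable $\psi_{11\cdot2}$ is $\chi^2_{k+2}$ and is independent of $(\Psi_{21},\Psi_{22})$. Given $\Psi_{22}$, the vector $\Psi_{22}^{-1}\Psi_{21}$ is $N(0,\Psi_{22}^{-1})$. Since $E\psi_{11\cdot2}^{-1}=1/k$ and $E\Psi_{22}^{-1}=I/(k+1)$,

$$Ezz'=\frac{k\,e_1e_1'+I}{k(k+1)}.\qquad∎$$

**LEMMA 5.3.** *If $n\ge3p$, the measure*

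$$\rho(dX)=|A|^{-(k+p+2)/2}\,e^{-\frac12\operatorname{tr}A}\,dX$$

*is finite.*

**PROOF.** If $X$ has independent standard normal entries, $|A|$ is a product of independent chi-square variables with $n,n-1,\dots,m+1$ degrees of freedom. The required negative moment exists because $m+1\ge2p+1>2p+\frac12=k+p+2$. ∎

This is the only place where $n\ge3p$ is used.

**LEMMA 5.4.** *For $\theta\in\mathbb R^p\setminus\{0\}$, let*

$$T_\eta(\theta)=|\theta|^{-2s}e^{-\eta|\theta|^2/2}\,\big(k\theta\theta'+|\theta|^2I\big), \tag{5.4}$$

*and let $\varphi$ be the $N(0,I_p)$ density. For all $\eta>0$ and all $u,g\in\mathbb R^p$,*

$$\begin{aligned}&\int\big[(u+g-\theta)'T_\eta(u+g-\theta)-(u-\theta)'T_\eta(u-\theta)\big]\varphi(u-\theta)\,d\theta\\&\qquad\ge\int\big[\tfrac12g'T_\eta g-2\eta^2\theta'T_\eta\theta\big]\varphi(u-\theta)\,d\theta.\end{aligned} \tag{5.5}$$

*Moreover $\int\operatorname{tr}T_\eta\,d\theta<\infty$, and $\eta^2\int\theta'T_\eta\theta\,d\theta\to0$ as $\eta\to0$.*

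**PROOF.** The divergence of $T_0$, taken row by row, is

$$\big[k(p+1-2s)+2-2s\big]\,|\theta|^{-2s}\,\theta.$$

The bracket vanishes by (5.1). Therefore $\operatorname{div}T_\eta=-\eta T_\eta\theta$.

Since $(u-\theta)\varphi(u-\theta)$ is the gradient of $\varphi(u-\theta)$ in $\theta$, integration by parts gives

$$\int T_\eta(\theta)(u-\theta)\,\varphi(u-\theta)\,d\theta=\eta\int T_\eta(\theta)\,\theta\,\varphi(u-\theta)\,d\theta.$$

There is no contribution from the origin. The boundary term on a sphere of radius $r$ is $O(r^{p+1-2s})$, and $2s<p+1$. The same inequality shows that $\operatorname{tr}T_\eta$ is integrable.

The left side of (5.5) therefore equals

$$\int\big[g'T_\eta g+2\eta\,g'T_\eta\theta\big]\varphi(u-\theta)\,d\theta.$$

Now (5.5) follows from $\frac12(g+2\eta\theta)'T_\eta(g+2\eta\theta)\ge0$. Finally,

$$\eta^2\int\theta'T_\eta\theta\,d\theta=(k+1)\,\eta^2\int|\theta|^{4-2s}e^{-\eta|\theta|^2/2}\,d\theta$$

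is a finite constant times $\eta^{s-p/2}$, and $2s>p$. ∎

**PROOF OF THEOREM 5.1.** Let $r_\eta(\hat\beta)$ be the integral of $z'M(\hat\beta)z$ with respect to (5.3), where $P=N(0,\Sigma)$ and $\Sigma,z$ are given by (5.2). Since $\Sigma\prec I$, the hypothesis of i) implies

$$r_\eta(\hat\beta)\le r_\eta(\hat\beta_0). \tag{5.6}$$

The density of $X$ is a constant times

$$|\Sigma|^{-n/2}\exp\big\{-\tfrac12(\operatorname{tr}A+\operatorname{tr}\Psi A+\lambda Q)\big\},$$

and the law of $y$ given $X$ depends only on $\beta$. All integrands are nonnegative, so we may integrate first over $\Psi$ and $\lambda$. The integral over $\Psi$ is given by Lemma 5.2. The integral over $\lambda$ is a constant times $Q^{1-s}e^{-\eta Q/2}$. Now substitute $\theta=A^{1/2}\beta$, for which $d\beta=|A|^{-1/2}d\theta$. Up to a positive constant depending only on $n$ and $p$,

$$r_\eta(\hat\beta)=\int\!\!\int E\big[(A^{1/2}\hat\beta-\theta)'\,T_\eta(\theta)\,(A^{1/2}\hat\beta-\theta)\,\big|\,X\big]\,d\theta\,\rho(dX). \tag{5.7}$$

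For $\hat\beta_0$ the right side is $\rho(\mathbb R^{np})\int\operatorname{tr}T_\eta\,d\theta$, which is finite by Lemmas 5.3 and 5.4.

Given $X$, the response $y$ is equivalent to the pair consisting of $U=A^{1/2}\hat\beta_0\sim N(\theta,I)$ and the residual vector. The residual vector and any randomization are independent of $U$, with laws that do not involve $\theta$. Apply (5.5) with

$$g=A^{1/2}(\hat\beta-\hat\beta_0),$$

and integrate over $u$, the residual vector, the randomization and $X$. In view of (5.6) and (5.7), we obtain

$$\int\!\!\int E\big[g'T_\eta(\theta)g\mid X\big]\,d\theta\,\rho(dX)\le4\rho(\mathbb R^{np})\,\eta^2\int\theta'T_\eta\theta\,d\theta.$$

As $\eta$ decreases to zero, the left side is nondecreasing and the right side tends to zero. So the left side vanishes. The matrix $T_\eta(\theta)$ is positive definite, and all the densities involved are positive. Hence $g=0$ almost everywhere, which proves i).

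For ii), we may take $\sigma=1$ by a change of scale. Suppose that the risk of $\hat\beta$ is nowhere larger than that of $\hat\beta_0$. Lemma 3.1 gives the hypothesis of i), so $\hat\beta=\hat\beta_0$ almost everywhere. Every $P\in\mathcal P$ has a density, so the two risk functions coincide. ∎

## 6. Estimation in the Presence of an Intercept.

Suppose now that there are $n+1$ independent observations from

$$y_i=\alpha+\beta'x_i+\sigma\xi_i,\qquad x_i-\mu\sim P, \tag{6.1}$$

where $\alpha$ and $\mu$ are unknown. Compute $\hat\beta_0$ and $R^2$ from the centered data, and let $\hat\alpha_0=\bar y-\hat\beta_0'\bar x$. In the loss (2.3), take $\Sigma_P$ to be the covariance matrix. Call an estimator of $\beta$ *shift invariant* if it is unchanged when a constant is added to all the responses. All estimators (1.1) are shift invariant.

**THEOREM 6.1.** *In the model (6.1), the following statements hold.*

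i) *If $n\ge3p$ and $P$ ranges over $\mathcal G_\varepsilon$, then $\hat\beta_0$ is admissible among shift invariant estimators.*

ii) *If $(1-\varepsilon)^{n+1}(p-1)>n-p-1$, then for sufficiently small $c>0$ we have $M(\hat\beta_c)\prec M(\hat\beta_0)$ for all parameter values with $P\in\mathcal G_\varepsilon$.*

iii) *Let $n+1\ge3(p+1)$, and let the predictors be normal with unknown mean and covariance matrix. Suppose that $\hat\alpha+\hat\beta'x$ has mean squared error at most that of $\hat\alpha_0+\hat\beta_0'x$, for every $x\in\mathbb R^p$ and all parameter values. Then $(\hat\alpha,\hat\beta)=(\hat\alpha_0,\hat\beta_0)$ almost everywhere.*

**PROOF.** A Helmert transformation reduces the centered data to a regression through the origin with $n$ observations. Its design is $X^0+O$, as in (2.5), with $\Pr(O=0)\ge(1-\varepsilon)^{n+1}$. The proofs of Lemma 4.2 i) and Theorem 4.3 use only this structure, which proves ii).

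For i), the proof of Lemma 3.1 shows that a dominating estimator satisfies the matrix inequality for normal predictors. A shift invariant estimator is a function of the transformed data and of $\bar x$. For normal predictors, $\bar x$ is $N(\mu,\Sigma/(n+1))$ and is independent of the transformed data. When $\Sigma\prec I$, average the matrix inequality over $\mu\sim N(0,(I-\Sigma)/(n+1))$. Then $\bar x$ becomes an independent $N(0,I/(n+1))$ randomization, and Theorem 5.1 i) applies.

In iii), homogeneity and continuity turn the hypothesis into the matrix inequality for the $p+1$ coefficients. Repeat Section 5 with $n+1$ and $p+1$ in place of $n$ and $p$. Let $X$ have a first column of ones, and let $dX$ be Lebesgue measure on the other columns. For each $\Omega\succ0$, the function $\exp(-\frac12\operatorname{tr}\Omega X'X)$ is proportional to the density of a normal sample of predictors. Use its integral in place of $|\Sigma|^{n/2}$ in (5.3).

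Only Lemma 5.3 needs to be checked again. The determinant $|X'X|$ is now $n+1$ times that of a $p\times p$ Wishart matrix with $n$ degrees of freedom. The required moment is finite because $n-p+1>2(p+1)+\frac12$. ∎

## 7. Concluding Remarks.

Theorem 5.1 cannot be obtained from the admissibility of individual coefficients. Let $P=N(0,\Sigma)$ and $p\ge6$. Let $b$ be the first coordinate of $\hat\beta_0$ and $S$ the residual sum of squares. Let $T$ be the squared length of the projection of $y$ on the last $p-1$ columns of $X$. Write $\tau^2$ for the conditional variance of the first predictor given the others, and put $\omega=1+\beta_1^2\tau^2$.

Then $b$, $S$ and $T$ are independent, with $\operatorname{var}b=1/[\tau^2(m-1)]$ and $Eb^2\le\omega/\tau^2$. Also, $T/\omega$ is a mixture of chi-square variables with at least $p-1$ degrees of freedom, so $ET^{-2}\le ET^{-1}/[\omega(p-5)]$. Hence

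$$E[(1-cS/T)b-\beta_1]^2-\operatorname{var}b\le\frac{cm\,ET^{-1}}{\tau^2}\Big[\frac{c(m+2)}{p-5}-\frac2{m-1}\Big],$$

which is negative for small $c>0$. Thus, for normal predictors with $p\ge6$ and $n\ge3p$, each nonzero linear function of $\beta$ can be estimated better than by least squares, but no one vector estimator does so for all of them.

The proof of Theorem 5.1 gives equality almost everywhere. Admissibility therefore persists in any larger model of joint densities for $(x_i,y_i)$, including models with nonnormal or heteroscedastic errors. The theorem does require that the gross errors be unrestricted in size. It concerns estimators of the coefficient vector, and says nothing about prediction rules that are nonlinear in the new observation.

Three questions remain open. First, in the gross error model with small $\varepsilon$, we have not decided admissibility for $2p\le n<3p$, although Theorem 4.4 excludes improvements of the form (1.1) there. Second, for the full class $\mathcal D$ the corresponding range is $p+2\le n<3p$. Third, with an intercept, we have not determined whether $\hat\beta_0$ is admissible over $\mathcal D$ among estimators that are not shift invariant.
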